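# Learning Gaussian Tree Models under Smooth Distortions: Near-tight Lower Bounds and a Separation from Mutual Information Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayen, Kale and Sen, and independently Wang et al., showed that an $\varepsilon$-approximate tree for an $n$-variate Gaussian tree model can be learned from $O(K)$ samples, where $K=n\varepsilon^{-1}\log n$. Their bound holds however strong the correlations are. We determine how far this guarantee extends beyond exact Gaussians.

Suppose each coordinate passes through an unknown function whose first $s$ derivatives are within $\eta$ of those of the identity, and all latent correlations satisfy $1-r^2\ge\sigma^2$. We prove that the sample complexity is
$$K+(K\eta/\sigma)^{1/(s+1)},$$
up to constant factors for $s=1$, and up to a polylogarithmic factor in the second term for $s\ge2$. The lower bound applies to all algorithms, and the upper bound is achieved in polynomial time. Thus the Gaussian rate survives exactly when $\eta/\sigma=O(K^s)$. For any $\eta>0$, no finite sample size suffices without a bound on the correlations.

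We also find the corresponding threshold for conditional mutual information testing when $s\ge2$, and it is different. In one range of parameters, testing a single triple at accuracy $\varepsilon/n$ needs $\Omega((n/\varepsilon)^{1+1/(8s)})$ samples, while the whole tree can be learned from $O(K)$ samples.

## 1 Introduction

Trees are among the few graphical models whose structure can be learned efficiently. Chow and Liu [CL68] showed that the best tree for a distribution $P$ is a maximum spanning tree of its pairwise mutual informations. With finitely many samples, one asks for an *$\varepsilon$-approximate tree*. This is a tree $T$ such that some $T$-structured distribution $Q$ has $\mathsf{D_{KL}}(P\|Q)$ within $\varepsilon$ of the minimum over all tree-structured distributions.

Gayen, Kale and Sen [GKS24] and Wang et al. [WGT+24] solved this problem for Gaussians. It takes $\widetilde\Theta(n/\varepsilon)$ samples in the *realizable* case, where $P$ is tree-structured, and $\widetilde\Theta(n^2/\varepsilon^2)$ samples in the *non-realizable* case. The faster rate comes from a conditional mutual information (CMI) tester that uses $O(1/\varepsilon)$ samples and is applied at accuracy $\varepsilon/n$. None of these bounds involves a condition number. The authors of [GKS24] ask what happens for other continuous models.

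We study a model that comes arbitrarily close to the Gaussian one: each variable is read through its own slightly miscalibrated instrument. Such a distortion changes no mutual information, so the set of $\varepsilon$-approximate trees stays the same. We show that it nevertheless makes the sample complexity depend on the strength of the correlations, and we determine this dependence.

**Definition 1.1.** Let $s\ge1$ be an integer, $\eta\in[0,1/2]$ and $\sigma\in(0,1/2]$.

- $\mathcal F_{s,\eta}$ is the set of $C^s$ functions $f:\mathbb R\to\mathbb R$ with $|f'-1|\le\eta$ and $|f^{(j)}|\le\eta$ for $2\le j\le s$.
- $\mathcal G_n(s,\eta,\sigma)$ is the set of laws of $X=(f_1(Z_1),\dots,f_n(Z_n))$, where $f_i\in\mathcal F_{s,\eta}$ and $Z$ is a non-degenerate Gaussian vector with $\mathcal N(0,1)$ marginals whose correlations satisfy $1-r_{ij}^2\ge\sigma^2$ for $i\ne j$.
- $\mathcal T_n(s,\eta,\sigma)$ is the set of tree-structured members of $\mathcal G_n(s,\eta,\sigma)$.

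Algorithms know $s,\eta,\sigma$, but not the $f_i$. Throughout, $\varepsilon,\delta\in(0,1)$, and the required success probability is $2/3$ unless stated otherwise. All constants, including those implicit in "large" and "small", depend only on $s$.

### 1.1 Our results

We begin with *CMI testing at accuracy $\varepsilon$*, which is the task of distinguishing $I(X_1;X_2\mid X_3)=0$ from $I(X_1;X_2\mid X_3)\ge\varepsilon$. Put
$$R_0=\eta\,\varepsilon^{s-1/4}/\sigma .$$

**Theorem 1.2.** CMI testing at accuracy $\varepsilon$ over $\mathcal G_3(s,\eta,\sigma)$ can be done with $O\big(\varepsilon^{-1}(1+R_0^{1/(s+1)})\big)$ samples.

**Theorem 1.3.** Let $s\ge2$ and $R_0\ge1$, and let $\varepsilon$ be small. CMI testing at accuracy $\varepsilon$ over $\mathcal G_3(s,\eta,\sigma)$ requires $\Omega\big(\varepsilon^{-1}\min\{R_0^{1/(2s)},\varepsilon^{-1/2}\}\big)$ samples.

So for $s\ge2$ and $\varepsilon\to0$, the $O(1/\varepsilon)$ bound of [GKS24] survives if and only if $R_0=O(1)$.

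Our main result concerns realizable structure learning. Let $L_1(R)=1$, and let $L_s(R)=\log^{4/3}(2+R)$ for $s\ge2$.

**Theorem 1.4 (Main lower bound).** Let $n$ be large, $K=n\varepsilon^{-1}\log n$ and $R=\eta/(\sigma K^s)$. Any algorithm that outputs an $\varepsilon$-approximate tree for every $P\in\mathcal T_n(s,\eta,\sigma)$ needs
$$\Omega\left(K+\frac{(K\eta/\sigma)^{1/(s+1)}}{L_s(R)}\right)\tag{1}$$
samples.

For every $s$ and every $\eta>0$, this bound tends to infinity as $\sigma\to0$. The next theorem shows that its exponents in $n,\varepsilon,\eta$ and $\sigma$ are all correct.

**Theorem 1.5.** Let $K_\delta=n\varepsilon^{-1}\log(n/\delta)$. There is a polynomial-time algorithm that takes $O\big(K_\delta+(K_\delta\eta/\sigma)^{1/(s+1)}\big)$ samples from any $P\in\mathcal T_n(s,\eta,\sigma)$ and outputs an $\varepsilon$-approximate tree with probability at least $1-\delta$.

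Since $(K\eta/\sigma)^{1/(s+1)}=KR^{1/(s+1)}$, the Gaussian rate $O(K)$ is achievable if and only if $R=O(1)$. Comparing the two thresholds gives a separation.

**Corollary 1.6.** Let $s\ge2$, $\eta>0$ and $\sigma=\eta(\varepsilon/n)^s$, with $n$ large. Learning an $\varepsilon$-approximate tree over $\mathcal T_n(s,\eta,\sigma)$ takes $\Theta(n\varepsilon^{-1}\log n)$ samples. CMI testing at accuracy $\varepsilon/n$ over $\mathcal G_3(s,\eta,\sigma)$ takes $\Omega((n/\varepsilon)^{1+1/(8s)})$ samples.

Indeed, here $R\le1$, while $R_0=(n/\varepsilon)^{1/4}$ at accuracy $\varepsilon/n$. Learning through a general-purpose CMI tester at this accuracy is optimal for Gaussians, but it can lose a polynomial factor under distortion.

Finally, the lower bound extends to the non-realizable case.

**Theorem 1.7.** For large $n$, learning an $\varepsilon$-approximate tree over $\mathcal G_n(s,\eta,\sigma)$ requires the number of samples in (1), now with $K=n^2\varepsilon^{-2}\log n$ and $R=\eta/(\sigma K^s)$. Conversely, $O\big((\frac{n^2}{\varepsilon^2}+\frac n{\varepsilon\sqrt\sigma})\log n\big)$ samples suffice, even for arbitrary strictly increasing $f_i$.

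For $s=1$ and constant $\eta>0$, these two bounds agree within a factor $O(\sqrt{\log n})$. We do not have matching non-realizable bounds for $s\ge2$.

### 1.2 Additional related works

Finite-sample guarantees for the Chow–Liu algorithm on discrete distributions are due to Bhattacharyya et al. [BGP+23] and Daskalakis and Pan [DP21]. We use the edge-pairing argument of [BGP+23]. A lower bound of order $n\log n$ for tree Ising models appears in [Koe20].

Gaussians with arbitrary monotone distortions form the *nonparanormal* family [LLW09]. For well-conditioned covariances, rank methods recover Gaussian rates in several graph estimation problems [LHY+12, HD13]. The sample bounds of [HD13] for conditional independence, and of [SP17] for mutual information, are multiplied by an inverse power of the smallest eigenvalue.

Several of our tools have earlier versions:

- Our estimator combines local differencing [GSJ86] with averaging products of residuals [SP20].
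- Theorem 1.3 uses a rough function that imitates noise. This idea comes from lower bounds for variance estimation in regression [WBCL08, SGWH20], and we analyze it by the second-moment method [IS03].
- Lemma 5.1 plays the role that strong data processing plays in distributed correlation estimation [HLPS19].

**Deviation from [GKS24].**

1. Their hard instances are independent Gaussian triples. Ours combine a planted matching with distortions that are random at many scales.
2. Their learner relies on an exact chain rule for its estimates. Our estimates have no such identity, so we obtain edge weights from a system of linear inequalities.
3. At $\eta=0$, our lower bounds for structure learning exceed theirs by a factor $\log n$. In particular, the logarithm in their non-realizable upper bound, printed as $O(n^2/\varepsilon^2+\log(n/\delta))$, has to be multiplicative, as it is in [WGT+24].

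**Comparison with [SP17].** The closest earlier lower bound we know is due to Singh and Póczos. They show that a *rank-based* estimator of nonparanormal mutual information has unbounded worst-case error as the correlation tends to one. Their result gives no sample-complexity rate and does not concern structure learning. It also does not cover estimators that use the observed values, and for smooth distortions the values carry information that the ranks lose.

**Organization of the paper.** Section 2 collects standard facts, and Section 3 explains the main ideas. Section 4 proves the testing results, and Section 5 proves the structure learning results.

## 2 Preliminaries

Logarithms are natural, and $c,C$ denote positive constants that may change from line to line. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *$\rho$-pair* is a bivariate Gaussian with $\mathcal N(0,1)$ marginals and correlation $\rho$.

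For $P\in\mathcal G_n(s,\eta,\sigma)$, define
$$\sigma_{ij}=\sqrt{1-r_{ij}^2},\qquad \Gamma_{ij|k}=r_{ij}-r_{ik}r_{jk},\qquad \rho_{ij|k}=\frac{\Gamma_{ij|k}}{\sigma_{ik}\sigma_{jk}}.$$
Write $I_{ij}=I(X_i;X_j)$ and $I_{ij|k}=I(X_i;X_j\mid X_k)$. The $f_i$ are bijections, so these quantities equal their values for $Z$.

**Fact 2.1.** We have $I_{ij}=-\log\sigma_{ij}$, $I_{ij|k}=-\frac12\log(1-\rho_{ij|k}^2)$, and $I_{ij}-I_{ik}=I_{ij|k}-I_{ik|j}$. If $I=-\frac12\log(1-\rho^2)$, then $\min\{I,1/2\}\le\rho^2\le2I$. In particular, $I\le\rho^2$ when $|\rho|\le1/2$.

**Fact 2.2 ([CL68]).** Let $\mathsf{wt}(T)=\sum_{\{i,j\}\in T}I_{ij}$. A tree $T$ is $\varepsilon$-approximate if and only if $\mathsf{wt}(T)\ge\max_{T'}\mathsf{wt}(T')-\varepsilon$. If $P$ is $T^*$-structured, then $T^*$ attains the maximum.

**Fact 2.3.** If $P$ is $T^*$-structured, then so is $Z$, and $r_{ij}$ is the product of the correlations along the $T^*$-path from $i$ to $j$.

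**Fact 2.4 ([Bru69]; see [BGP+23]).** For spanning trees $T,T'$, the edges of $T\setminus T'$ and $T'\setminus T$ can be paired as $(e,e')$ so that $e$ lies on the $T$-path between the endpoints of $e'$.

**Fact 2.5.** The following are standard. See [Ver18] for (ii).

(i) For a $\rho$-pair $(U,V)$ and Lipschitz $C^1$ functions $f,g$, we have $\mathrm{Cov}(f(U),g(V))=\int_0^\rho\mathbb E_t[f'(U)g'(V)]\,dt$, where $\mathbb E_t$ refers to a $t$-pair.

(ii) A centered $\lambda$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm $O(\lambda)$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. For $\gamma\le1$, an average of $N$ independent variables of sub-exponential norm at most $\lambda$ is within $\gamma\lambda$ of its mean with probability at least $1-2e^{-c\gamma^2N}$.

(iii) Two independent samples of a $\rho$-pair are *discordant*, meaning that the two coordinates order them oppositely, with probability $\arccos(\rho)/\pi$.

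**Fact 2.6.** If $f\in\mathcal F_{s,\eta}$, then $f^{-1}$ satisfies the same derivative bounds with $C\eta$ in place of $\eta$. This follows by repeatedly differentiating $(f^{-1})'=1/(f'\circ f^{-1})$.

**Fact 2.7 (Fano's inequality).** For every event $A$, $\mathsf{D_{KL}}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$.

## 3 Overview of our results

### 3.1 Overview of the testing results

When two variables are strongly correlated, one is a smooth function of the other plus noise, and the noise can be as small as $\sigma$. To see the noise, we must remove the function. Given $s+1$ samples in a window of width $w$, a finite difference removes it up to an error $\eta w^s$. Among $m$ samples there are about $\min\{m,m^{s+1}w^s\}$ disjoint groups of this kind.

A CMI tester has to detect a conditional covariance of order $\sqrt\varepsilon\,\sigma^2$. The differencing error enters squared, so the tester needs $\eta w^s\lesssim\varepsilon^{1/4}\sigma$. For the lower bound, we show that random oscillations of amplitude $\varepsilon^{1/4}\sigma$ in the conditioning variable imitate such a covariance.

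### 3.2 Overview of the structure learning results

Inside a tree, the conditional covariance of two strongly correlated variables is either zero or of order at least $\sigma^2$. A tree learner can therefore use wider windows, with $\eta w^s\approx\sigma$. Collecting $K$ groups then requires $m\gtrsim K$ and $m^{s+1}\sigma/\eta\gtrsim K$.

The main lower bound shows that no method extracts much more from the samples. Our random distortion contains an independent polynomial at every location and every dyadic scale. For a given sample, we find the largest scale at which it has fewer than $s$ neighbors. The polynomial at that scale can absorb the sample's noise without changing any other observation. It follows that $m$ distorted samples carry about as much information as $m^{s+1}\sigma/\eta$ undistorted ones.

## 4 Proofs of the testing results

### 4.1 Conditional mutual information testing upper bound

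We construct lower confidence bounds for partial correlations. They will also be used for structure learning.

**Lemma 4.1.** Let $\kappa,\gamma\in(0,1/32]$ and $N=\lceil C\gamma^{-2}\log(n/\delta)\rceil$. From
$$O\Big(N+\big(N\eta/(\sqrt\kappa\,\sigma)\big)^{1/(s+1)}\Big)$$
samples of $P\in\mathcal G_n(s,\eta,\sigma)$, one can compute in polynomial time numbers $\underline\rho_{ij|k}\ge0$ such that, with probability at least $1-\delta$, all distinct $i,j,k$ satisfy
$$\underline\rho_{ij|k}\le|\rho_{ij|k}|\le300(\underline\rho_{ij|k}+\gamma)+\frac{8\kappa\sigma^2}{\sigma_{ik}\sigma_{jk}}.\tag{2}$$

*Proof.* Put $w=\min\{1/(8N),\,c(\sqrt\kappa\sigma/\eta)^{1/s}\}$ and $m=\lceil C'(N/w^s)^{1/(s+1)}\rceil$, with $c$ small and $C'$ large. Then $m\ge N$, and $m$ has the claimed order. Fix $k$, and divide the $X_k$-axis into cells of width $w$.

*Finding groups.* The density of $X_k$ is bounded below by a constant on $f_k([-3,3])$, an interval of length at least $3$. So at least $1/w$ cells have probability $\Omega(w)$ each.

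Use a $\mathrm{Poisson}(m/2)$ number of samples. This number exceeds $m$ with probability $e^{-\Omega(m)}$. The counts in the cells above are independent Poisson variables with means $\Omega(C'(Nw)^{1/(s+1)})$. A Poisson variable of mean $\mu$ is at least $s+1$ with probability at least $\min\{1/2,\Omega(\mu^{s+1})\}$. For large $C'$, this probability is at least $4Nw$. By the Chernoff bound, with probability $1-e^{-\Omega(N)}$ at least $N$ cells contain $s+1$ samples. Select one group of $s+1$ samples from each of $N$ such cells, using only the values of $X_k$.

*The estimator.* Consider a group with $X_k$-values $x_0,\dots,x_s$. Choose a unit vector $a\in\mathbb R^{s+1}$ such that $\sum_t a_tp(x_t)=0$ for all polynomials $p$ of degree less than $s$. For $i\ne k$, put $D_i=\sum_t a_tX_i^{(t)}$. Let $\widehat\Gamma_{ij|k}$ be the average of $D_iD_j$ over the $N$ groups, where $i=j$ is allowed. From now on, condition on all values of $X_k$. The groups remain independent.

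*Means.* Let
$$g_i(x)=\mathbb E[X_i\mid X_k=x]=\mathbb E_{U\sim\mathcal N(0,1)}\,f_i\big(r_{ik}f_k^{-1}(x)+\sigma_{ik}U\big).$$
For $s\ge2$, every term in the chain-rule expansion of $g_i^{(s)}$ contains a derivative of $f_i$ or $f_k^{-1}$ of order at least two. Hence $|g_i^{(s)}|\le C\eta$. Taylor's theorem gives $|\mathbb ED_i|\le C\eta w^s\le\sqrt\kappa\sigma$.

For $s=1$ we only have $|g_i'-r_{ik}|\le C\eta$, so we modify $D_i$. By Fact 2.5(iii), $O(\log(n/\delta))$ separate samples give signs $\hat r_{ik}\in\{\pm1\}$ that, with probability $1-\delta/4$, agree with the sign of $r_{ik}$ whenever $|r_{ik}|\ge1/2$. Then $|r_{ik}-\hat r_{ik}|\le2\sigma_{ik}^2$ for all pairs. Replace $X_i$ by $X_i-\hat r_{ik}X_k$ in $D_i$. This changes only the conditional mean, which is now at most $C(\eta+\sigma_{ik}^2)w$ in absolute value.

Since $w\le1/(8N)$, in both cases
$$|\mathbb ED_i|\le\sqrt\kappa\sigma+\gamma\sigma_{ik}/8,\qquad\text{so}\qquad|\mathbb ED_i\,\mathbb ED_j|\le\kappa\sigma^2+\gamma\sigma_{ik}\sigma_{jk}/2 .$$

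*Fluctuations.* We have $f_i',f_j'\in[1/2,3/2]$ and $\|a\|=1$. By Fact 2.5(i), $\mathrm{Cov}(D_i,D_j)$ equals $\Gamma_{ij|k}$ times a number in $[1/4,9/4]$. By Fact 2.5(ii), $D_iD_j$ has sub-exponential norm $O(\sigma_{ik}\sigma_{jk})$. A union bound now shows that, with overall probability at least $1-\delta$, for all $k$ and all $i,j\neq k$,
$$|\widehat\Gamma_{ij|k}-\lambda_{ijk}\Gamma_{ij|k}|\le\kappa\sigma^2+\gamma\sigma_{ik}\sigma_{jk}\quad\text{for some }\lambda_{ijk}\in[1/4,9/4].\tag{3}$$
In particular, $\sigma_{ik}^2/8\le\widehat\Gamma_{ii|k}\le3\sigma_{ik}^2$. Define
$$\underline\rho_{ij|k}=\max\left\{0,\ \frac{|\widehat\Gamma_{ij|k}|-\kappa\sigma^2}{24\,(\widehat\Gamma_{ii|k}\widehat\Gamma_{jj|k})^{1/2}}-\gamma\right\}.$$
By (3), the fraction is at most $\frac34|\rho_{ij|k}|+\gamma/3$, which gives the first inequality in (2). Also by (3),
$$\tfrac14|\Gamma_{ij|k}|\le2\kappa\sigma^2+\gamma\sigma_{ik}\sigma_{jk}+72\sigma_{ik}\sigma_{jk}(\underline\rho_{ij|k}+\gamma),$$
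which gives the second. ∎

*Proof of Theorem 1.2.* Apply Lemma 4.1 with $n=3$, $\delta=1/3$ and $\kappa=\gamma=\sqrt\varepsilon/1000$. The sample size is as claimed. Declare conditional independence exactly when $\underline\rho_{12|3}=0$.

Suppose (2) holds. If $I_{12|3}=0$, then $\underline\rho_{12|3}=0$. Conversely, $\underline\rho_{12|3}=0$ implies $|\rho_{12|3}|\le308\gamma$, and hence $I_{12|3}<\varepsilon$. ∎

### 4.2 Lower bound for conditional mutual information testing

*Proof of Theorem 1.3.* Let $Z,U,V,W$ be independent standard Gaussians. Under both hypotheses,
$$X_1=\sqrt{1-\sigma^2}\,Z+\sigma U,\qquad X_2=\sqrt{1-\sigma^2}\,Z+\sigma V.$$
Given $(X_1,X_2)$, the variable $Z$ has law $\mathcal N(\mu,b^2)$. Here $b^2=\sigma^2/(2-\sigma^2)$, and $\mu=\mu(X_1,X_2)$ has law $\mathcal N(0,1-b^2)$. Set
$$a=(50\varepsilon)^{1/4},\qquad w=C_1\varepsilon R_0^{-1/s},$$
with $C_1$ large. For small $\varepsilon$, both $a$ and $w$ are at most $1$. Since $\sigma=\eta\varepsilon^{s-1/4}/R_0$, $s\ge2$ and $R_0\ge1$, we have
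$$b\le\sigma\le w,\qquad ab/w^s\le3\eta/C_1^s.\tag{4}$$

*The alternative.* Let $X_3=Z+abW$, and call the resulting law $P_1$. The map $z\mapsto\sqrt{1+a^2b^2}\,z$ lies in $\mathcal F_{s,\eta}$ by (4), so $P_1\in\mathcal G_3(s,\eta,\sigma)$. The partial correlation of $X_1,X_2$ given $X_3$ is $v/(v+\sigma^2)$, where
$$v=(1-\sigma^2)\frac{a^2b^2}{1+a^2b^2}\ge0.3\,a^2\sigma^2 .$$
It is therefore at least $a^2/5$, and $I_{12|3}\ge a^4/50=\varepsilon$.

*The null.* Fix a smooth $\chi$ supported on $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(y-j)^2=1$ for all $y$. For independent uniform signs $\tau=(\tau_j)$, define
$$u(y)=a\sum_j\tau_j\chi(y/w-j),\qquad G_\tau(y)=y+b\,u(y).$$
By (4) and Fact 2.6, $G_\tau^{-1}\in\mathcal F_{s,\eta}$ when $C_1$ is large. Let $P_\tau$ be the law obtained from $X_3=G_\tau^{-1}(Z)$. Then $P_\tau\in\mathcal G_3(s,\eta,\sigma)$ and $I_{12|3}=0$. For every $y$,
$$|u|+|bu'|\le Ca,\qquad \mathbb E_\tau u=\mathbb E_\tau u'=\mathbb E_\tau[uu']=0,\qquad\mathbb E_\tau u^2=a^2.\tag{5}$$
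The first bound uses $b\le w$. The identity $\mathbb E_\tau[uu']=0$ follows by differentiating $\mathbb E_\tau u^2=a^2$.

*The likelihood ratio.* Put $x=(X_3-\mu)/b$. Under $P_1$, it has law $\mathcal N(0,1+a^2)$ and is independent of $(X_1,X_2)$. With $u,u'$ evaluated at $X_3$,
$$\mathcal L_\tau:=\frac{dP_\tau}{dP_1}=(1+bu')e^D,\qquad D=-xu-\frac{u^2}2-\frac{a^2x^2}{2(1+a^2)}+\frac12\log(1+a^2).$$
We have $D\le C(1+|x|)$ and $|D|\le Ca(1+x^2)$. Expanding $e^D$ to second order gives
$$\mathcal L_\tau=1-xu+bu'-xbuu'+\tfrac12(x^2-1)(u^2-a^2)+O(a^3e^{C|x|}).$$
Together with (5), this yields
$$|\mathcal L_\tau-1|\le Cae^{C|x|},\qquad|\mathbb E_\tau\mathcal L_\tau-1|\le Ca^3e^{C|x|}.\tag{6}$$

*The second moment.* Let $\tau'$ be an independent copy of $\tau$, let $J_j=[jw,(j+1)w)$, and set
$$A_j=\mathbb E_{P_1}\big[(\mathcal L_\tau-1)(\mathcal L_{\tau'}-1)\mathbf 1\{X_3\in J_j\}\big].$$
By (6),
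$$\mathbb E_{\tau,\tau'}\sum_jA_j=\mathbb E_{P_1}(\mathbb E_\tau\mathcal L_\tau-1)^2\le Ca^6 .$$
Also $|A_j|\le Ca^2p_j$, where $p_j=\mathbb E_{P_1}[e^{C|x|}\mathbf 1\{X_3\in J_j\}]$. Given $x$, the variable $X_3=\mu+bx$ has bounded density, so $p_j\le Cw$. Since $\sum_jp_j\le C$, we get $\sum_jp_j^2\le Cw$.

The variable $A_j$ depends only on the signs with indices $j$ and $j+1$. So the $A_j$ with even $j$ are independent, as are those with odd $j$. Apply Cauchy–Schwarz to separate the two families, and then Hoeffding's lemma to each:
$$1+\chi^2\big(\mathbb E_\tau P_\tau^{\otimes m}\,\big\|\,P_1^{\otimes m}\big)=\mathbb E\Big(1+\sum_jA_j\Big)^m\le\mathbb E\,e^{m\sum_jA_j}\le\exp\big(Cma^6+Cm^2a^4w\big).$$
A successful tester forces total variation distance at least $1/3$, and hence $\chi^2$-divergence at least $4/9$. Therefore $m\ge c\min\{a^{-6},a^{-2}w^{-1/2}\}$, which is the claimed bound. ∎

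## 5 Proofs of structure learning results

### 5.1 Hiding information with a random distortion

The main lower bound rests on Lemma 5.3 below. We first prove two auxiliary lemmas.

**Lemma 5.1.** Let $(U,V)$ be a $\rho$-pair with $|\rho|\le1/2$, and let $U\to V\to O$ be a Markov chain. Suppose the law $Q_v$ of $O$ given $V=v$ satisfies $H^2(Q_v,Q_0)\le Bv^2$ for all $v$. Then $I(U;O)\le56B\rho^2$.

*Proof.* Mutual information is a supremum over finite partitions, and partitioning does not increase $H^2$. So we may assume that $O$ takes finitely many values.

Let $\mathcal L(u,v)$ be the density of $(U,V)$ relative to the product of its marginals. Let $V'$ be an independent copy of $V$, and put $p(o)=\mathbb EQ_V(o)$. Since $\mathbb E\mathcal L(u,V)=1$,
$$p(o\mid u)-p(o)=\mathbb E\big[(\mathcal L(u,V)-1)(Q_V(o)-Q_{V'}(o))\big].$$
Factor the last difference as a difference of squares and apply Cauchy–Schwarz:
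$$(p(o\mid u)-p(o))^2\le4p(o)\,\mathbb E\Big[(\mathcal L(u,V)-1)^2\big(\sqrt{Q_V(o)}-\sqrt{Q_{V'}(o)}\big)^2\Big].$$
Divide by $p(o)$, sum over $o$, and use $H^2(Q_v,Q_{v'})\le2B(v^2+v'^2)$. Since KL divergence is at most $\chi^2$-divergence,
$$I(U;O)\le8B\,\mathbb E\big[(\mathcal L(U',V)-1)^2(V^2+1)\big],$$
where $U'\sim\mathcal N(0,1)$ is independent of $V$. Gaussian integration gives $\mathbb E\mathcal L(U',v)=1$ and
$$\mathbb E\mathcal L(U',v)^2=(1-\rho^4)^{-1/2}e^{\rho^2v^2/(1+\rho^2)}.$$
So the expectation in the bound equals $2(1-\rho^2)^{-2}-2\le7\rho^2$. ∎

Let $\nu$ be the law on $\mathbb R^s$ with density $\phi^2$, where $\phi(x)=\prod_i\cos(\pi x_i/2)$ on $[-1,1]^s$ and $\phi=0$ elsewhere.

**Lemma 5.2.** Let $\xi\sim\nu$, and let $\Psi$ be an affine map with $\|\Psi(x)-x\|\le\beta$ on $[-1,1]^s$. Then the laws of $\Psi(\xi)$ and $\xi$ satisfy $H^2\le C\beta^2$.

*Proof.* We may assume $\beta\le1/2$. Write $\Psi(x)=x+Ex+x_0$. Evaluating at $0$ and at pairs $\pm x$ shows that $\|x_0\|\le\beta$ and $\|E\|\le\beta$. Thus $\Psi$ is invertible, and it suffices to compare $\xi$ with $\Psi^{-1}(\xi)$.

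The square roots of their densities are $\phi(x)$ and $\phi(\Psi(x))\det(\mathrm{Id}+E)^{1/2}$. Both vanish outside a ball of constant radius. Since $\phi$ is bounded and Lipschitz, they differ by $O(\beta)$ on that ball. ∎

For the next lemma, fix $b\in(0,1)$ and $\rho\in[0,1/2]$. For $t\in[m]$, take mutually independent variables $Z_t\sim\mathcal N(0,1)$ and $\rho$-pairs $(U_t,V_t)$. Given a random function $F$ independent of these, put
$$Y_t=\sqrt{1-b^2}\,Z_t+bV_t,\qquad O_t=F(Y_t).$$
A bar denotes the vector of all $m$ values. For every $F$, data processing gives
$$I(\bar U;\bar O\mid\bar Z)\le I(\bar U;\bar V)\le m\rho^2.\tag{7}$$

**Lemma 5.3.** Suppose $\eta>0$ and $h:=(b/\eta)^{1/s}\le1/m$. There is a random $F\in\mathcal F_{s,\eta}$ such that
$$I(\bar U;\bar O\mid\bar Z)\le Cm\rho^2\,(mh)^s\log^{s+2}\frac e{mh}.$$
For $s=1$, the logarithmic factor can be omitted.

*Proof.* **The distortion.** Let $h_\ell=2^\ell h$, and let $\Lambda\ge0$ be the largest integer with $h_\Lambda\le1/m$. Fix a smooth $\psi$ that is supported on $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. For $\xi\in\mathbb R^s$, let $p_\xi$ be the polynomial of degree less than $s$ with coefficient vector $\xi$. Take independent $\xi_{\ell j}\sim\nu$, and define
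$$F(y)=y+\sum_{\ell=0}^\Lambda A_\ell\sum_{j\in\mathbb Z}(\psi\,p_{\xi_{\ell j}})(y/h_\ell-j),\qquad A_\ell=\frac{c_0\eta h_\ell^s}{(\ell+1)^2}.$$
At each point, at most two terms of each level contribute. Since $h_\ell\le1$, every derivative of $F(y)-y$ of order at most $s$ is bounded by $Cc_0\eta\sum_\ell(\ell+1)^{-2}$. So for small $c_0$, we have $F\in\mathcal F_{s,\eta}$ whenever all coefficient vectors lie in $[-1,1]^s$.

**Reduction to one sample.** Let $\mathcal H_t$ consist of $\bar Z$ and all pairs $(U_u,V_u)$ with $u\ne t$. It is independent of $(U_t,V_t)$. Hence the chain rule gives
$$I(\bar U;\bar O\mid\bar Z)=\sum_tI(U_t;\bar O\mid\bar Z,U_{<t})\le\sum_tI(U_t;\bar O\mid\mathcal H_t).\tag{8}$$
Fix $t$ and a value of $\mathcal H_t$. Let $\mathcal I$ be the mutual information of $U_t$ and $\bar O$ given this value. We always have $\mathcal I\le\rho^2$. Put $z=\sqrt{1-b^2}Z_t$ and
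$$S_\ell=\{u\ne t:|Y_u-z|<2h_\ell\}.$$
If $|S_0|\ge s$, we use the bound $\mathcal I\le\rho^2$. Otherwise, define the *level* to be the largest $\ell\le\Lambda$ with $|S_\ell|<s$, and set
$$\Pi=\prod_{u\in S_\ell}\frac{|Y_u-z|}{2h_\ell},\qquad\lambda_\ell=(\ell+1)^22^{-s\ell}.$$
We claim that
$$\mathcal I\le C\rho^2\min\{1,(\lambda_\ell/\Pi)^2\}.\tag{9}$$

**Absorbing the noise.** Let $j$ be the integer nearest to $z/h_\ell$. Condition on all coefficient vectors other than $\xi=\xi_{\ell j}$. They are independent of $(U_t,V_t)$, so this can only increase the information. Write $F=F_\xi$, and extend this affine function of $\xi$ to all of $\mathbb R^s$.

Put $x_*=z/h_\ell-j$ and $x_u=Y_u/h_\ell-j$. Let $q\in\mathbb R^s$ be the coefficient vector of the polynomial
$$\prod_{u\in S_\ell}\frac{x-x_u}{x_*-x_u}.$$
Then $\|q\|\le C/\Pi$. Adding $\theta q$ to $\xi$ increases $F_\xi(z)$ by $\theta A_\ell$, because $\psi(x_*)=1$. It leaves $F_\xi(Y_u)$ unchanged for every $u\ne t$: the polynomial vanishes at $x_u$ if $u\in S_\ell$, and $\psi$ vanishes there otherwise.

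For $v\in\mathbb R$, consider the affine map
$$\Psi_v(\xi)=\xi+\frac{F_\xi(z+bv)-F_\xi(z)}{A_\ell}\,q.$$
The vector $\bar O$ produced by $\xi$ and $V_t=v$ is exactly the vector produced by $\Psi_v(\xi)$ and $V_t=0$. For $\xi\in[-1,1]^s$, the function $F_\xi$ is $2$-Lipschitz, so
$$\|\Psi_v(\xi)-\xi\|\le\frac{Cb|v|}{A_\ell\Pi}\le\frac{C\lambda_\ell|v|}\Pi .$$
By Lemma 5.2 and data processing, the laws of $\bar O$ given $V_t=v$ and given $V_t=0$ satisfy $H^2\le C(\lambda_\ell/\Pi)^2v^2$. Lemma 5.1 now proves (9).

**Averaging.** The $Y_u$ with $u\ne t$ are independent standard Gaussians, and they are independent of $z$. Thus $\Pr[|Y_u-z|<x\mid z]\le x$ for all $x>0$. In particular, $\Pr[|S_0|\ge s]\le(2mh)^s$.

Suppose $s=1$. Then $\Pi=1$, and the level equals $\ell$ with probability at most $4mh_\ell$. For $\ell<\Lambda$ this holds because $S_{\ell+1}\ne\emptyset$, and for $\ell=\Lambda$ because $4mh_\Lambda\ge1$. Therefore
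$$\mathbb E\mathcal I\le C\rho^2mh\Big(1+\sum_\ell2^\ell\lambda_\ell^2\Big)\le C\rho^2mh.$$

Suppose $s\ge2$, and let $\alpha=1-1/(\Lambda+2)$. We have $\min\{1,x^2\}\le x^\alpha$ for $x\ge0$, and $\lambda_\ell^\alpha\le2^s\lambda_\ell$ for $\ell\le\Lambda$. Direct integration gives
$$\mathbb E\left[\Big(\frac{2h_\ell}{|Y_u-z|}\Big)^\alpha\mathbf 1\{u\in S_\ell\}\ \Big|\ z\right]\le2h_\ell(\Lambda+2).$$
If the level is $\ell<\Lambda$ and $|S_\ell|=i$, then at least $s-i$ further points lie within $4h_\ell$ of $z$. Sum over the choices of these two disjoint index sets and use independence:
$$\mathbb E\big[\Pi^{-\alpha}\mathbf 1\{\text{level}=\ell\}\big]\le\sum_{i=0}^{s-1}\big(2mh_\ell(\Lambda+2)\big)^i(4mh_\ell)^{s-i}\le C(mh_\ell)^s(\Lambda+2)^{s-1}.$$
The same bound holds for $\ell=\Lambda$, again because $4mh_\Lambda\ge1$. By (9),
$$\mathbb E\mathcal I\le C\rho^2(mh)^s(\Lambda+2)^{s-1}\sum_{\ell=0}^\Lambda(\ell+1)^2\le C\rho^2(mh)^s(\Lambda+2)^{s+2}.$$
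Since $\Lambda\le\log_2(1/(mh))$, summing over $t$ in (8) completes the proof. ∎

### 5.2 Realizable structure learning lower bound

We first prove a lower bound for recovering a planted matching, and then embed that problem in a tree.

Let $d=\lfloor(n-1)/2\rfloor$. An instance consists of a permutation $M$ of $[d]$ and functions $F_1,\dots,F_d\in\mathcal F_{s,\eta}$. To generate a sample, draw $Z\sim\mathcal N(0,1)$ and $\rho$-pairs $(U_{M(i)},V_i)$ for $i\in[d]$, all independently. Set $Y_i=\sqrt{1-b^2}Z+bV_i$, and reveal
$$Z,\quad U_1,\dots,U_d,\quad F_1(Y_1),\dots,F_d(Y_d).\tag{10}$$

**Lemma 5.4.** Let $n$ be large, $0<\rho\le1/2$ and $\sigma\le b\le\sqrt2\sigma$. Suppose an algorithm takes $m$ samples and outputs at most $n-1$ pairs. Suppose that on every instance, with probability at least $2/3$, its output includes at least $d/2$ of the pairs $(i,M(i))$. Then $m$ is at least the quantity (1), with $K=\rho^{-2}\log n$ and $R=\eta/(\sigma K^s)$.

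*Proof.* Choose $M$ uniformly. If the hypothesis of Lemma 5.3 holds, draw the $F_i$ independently from that lemma. Otherwise let every $F_i$ be the identity.

Let $P_M$ be the law of the $m$ samples given $M$, averaged over the $F_i$. Let $P^\circ$ be the corresponding law with $\rho=0$, which does not depend on $M$. Given the values of $Z$, the $d$ matched pairs of columns are independent. Hence
$$\mathsf{D_{KL}}(P_M\|P^\circ)=d\cdot I(\bar U;\bar O\mid\bar Z).$$

Let $t=\lceil d/2\rceil$. A fixed set of at most $n-1\le3d$ pairs contains at least $t$ pairs of $M$ with probability at most
$$\binom{3d}t\frac{(d-t)!}{d!}\le\frac{8^d}{t!}\le e^{-cd\log n}.$$
Apply Fact 2.7 to the success event, comparing the joint law of $M$ and the samples with the law in which the samples come from $P^\circ$. This gives $I(\bar U;\bar O\mid\bar Z)\ge c\log n$.

Put $y=m/K$. We must show that $y\ge c(1+R^{1/(s+1)}/L_s(R))$. By (7), $y\ge c$, which settles the case $R\le1$.

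Let $R>1$, and note that $(mh)^s=m^sb/\eta=\Theta(y^s/R)$. If $mh>1$, then $y\ge cR^{1/s}$, which suffices. If $mh\le1$, then $y\ge c$ implies $\log(e/(mh))\le C\log(2+R)$. Lemma 5.3 therefore gives
$$y^{s+1}\ge cR/\log^{s+2}(2+R),$$
with no logarithm when $s=1$. Since $(s+2)/(s+1)\le4/3$ for $s\ge2$, the lemma follows. ∎

*Proof of Theorem 1.4.* Take $b=\sigma$ and $\rho^2=4\varepsilon/d$, so that $\rho\le1/2$ for large $n$. Define
$$W_j=\sqrt{1-\sigma^2}\,Z+(\sigma/\rho)U_j.$$
The learner receives $Z$, the variables $F_i(Y_i)$, and the $W_j$ scaled to unit variance. If $n$ is even, it also receives one independent standard Gaussian. All of this can be generated from (10) without knowing $M$.

*The instance is a tree.* We can write $W_{M(i)}=Y_i+aE_i$, where the $E_i$ are standard Gaussians independent of each other and of $Z,V_1,\dots,V_d$, and
$$a=\sigma\sqrt{1-\rho^2}/\rho\ge\sqrt3\sigma .$$
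So the distribution is structured on the tree $T^*$ formed by the paths $Z-Y_i-W_{M(i)}$. The extra variable, if present, is attached to $Z$.

On the two kinds of path edges, $1-r^2$ equals $\sigma^2$ and $a^2/(1+a^2)\ge\sigma^2$. By Fact 2.3, the distribution lies in $\mathcal T_n(s,\eta,\sigma)$.

*Each missed edge is costly.* Call the edges $\{Y_i,W_{M(i)}\}$ *planted*, and put
$$g=I(W_{M(i)};Y_i)-I(W_{M(i)};Z)=I(W_{M(i)};Y_i\mid Z)=-\tfrac12\log(1-\rho^2)\ge2\varepsilon/d.$$
Lower the weight of every planted edge by $g$. We check that $T^*$ is still a maximum spanning tree, by comparing each non-tree edge with the edges on its $T^*$-path.

A non-tree edge weighs no more than any unchanged edge on its path, by data processing. If its path uses the planted edge at $W_j$, then the path starts at $W_j$ and reaches $Z$. So its weight is at most $I(W_j;Z)$, which is the lowered weight of that planted edge.

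Consequently, a tree $T$ containing $t$ planted edges satisfies $\mathsf{wt}(T)-tg\le\mathsf{wt}(T^*)-dg$. If $T$ is $\varepsilon$-approximate, then $(d-t)g\le\varepsilon$, and so $t\ge d/2$. Lemma 5.4 now applies, with $\rho^{-2}\log n=\Theta(n\varepsilon^{-1}\log n)$. ∎

### 5.3 Learning tree-structured distributions: the matching upper bound

*Proof of Theorem 1.5.* Let $P$ be $T^*$-structured, and let $\gamma=c\sqrt{\varepsilon/n}$ with $c$ small. We may assume $\sigma\le\gamma$. Indeed, replacing $\sigma$ by $\min\{\sigma,\gamma\}$ only enlarges the class, and it increases the claimed sample bound by $O((K_\delta/\gamma)^{1/(s+1)})=O(K_\delta)$.

Apply Lemma 4.1 with $\kappa=1/64$. This uses the claimed number of samples. Assume from now on that (2) holds.

**Claim 5.5.** For all distinct $i,j,k$, we have $\underline\rho_{ij|k}\le|\rho_{ij|k}|\le600(\underline\rho_{ij|k}+\gamma)$.

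*Proof.* Only the second inequality is new. Let $p$ be the vertex common to the three $T^*$-paths joining $i,j,k$. By Fact 2.3,
$$r_{ik}r_{jk}=r_{ij}r_{pk}^2,\qquad\text{so}\qquad\Gamma_{ij|k}=r_{ij}(1-r_{pk}^2).$$

- If $p=k$, then $\rho_{ij|k}=0$.
- If $p\ne k$ and $|r_{ij}|\ge1/4$, then $|\Gamma_{ij|k}|\ge\sigma^2/4$. The last term of (2) is then at most $|\rho_{ij|k}|/2$.
- If $|r_{ij}|<1/4$, then one of $|r_{ik}|,|r_{jk}|$ is below $1/2$, so $\sigma_{ik}\sigma_{jk}\ge\sigma/2$. The last term of (2) is then at most $\sigma\le\gamma$.

In each case the claim follows. ∎

*The algorithm.* Let $\beta=600\gamma\le1/2$. Use linear programming to find edge weights $\omega_{ij}=\omega_{ji}$ such that
$$\omega_{ij}-\omega_{ik}\ge\tfrac12\underline\rho_{ij|k}^{\,2}-\beta^2\qquad\text{for all distinct }i,j,k\text{ with }\underline\rho_{ik|j}=0.\tag{11}$$
Output a maximum spanning tree $\widehat T$ for $\omega$.

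*Feasibility.* The true weights $I_{ij}$ satisfy (11). Indeed, if $\underline\rho_{ik|j}=0$, then $|\rho_{ik|j}|\le\beta$ by Claim 5.5. Fact 2.1 then gives
$$I_{ij}-I_{ik}=I_{ij|k}-I_{ik|j}\ge\tfrac12\underline\rho_{ij|k}^{\,2}-\beta^2 .$$

*Accuracy.* Suppose $j$ is an interior vertex of the $T^*$-path from $i$ to $k$. Then $\rho_{ik|j}=0$, so $\underline\rho_{ik|j}=0$ and the corresponding constraint in (11) is present. Put $\Delta=I_{ij}-I_{ik}=I_{ij|k}\ge0$. By Fact 2.1 and Claim 5.5,
$$\min\{\Delta,1/2\}\le\rho_{ij|k}^2\le2\cdot600^2(\underline\rho_{ij|k}^{\,2}+\gamma^2).$$
Thus, with $c_1=1/(4\cdot600^2)$,
$$\omega_{ij}-\omega_{ik}\ge c_1\min\{\Delta,1/2\}-2\beta^2.\tag{12}$$

Pair the edges of $T^*\setminus\widehat T$ and $\widehat T\setminus T^*$ by Fact 2.4. Write a pair as $\{x,y\}$ and $\{u,v\}$, where $u,x,y,v$ appear in this order along the $T^*$-path. Then
$$I_{xy}-I_{uv}=(I_{xy}-I_{xv})+(I_{vx}-I_{vu}),$$
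and the same decomposition holds for $\omega$. Each bracket either vanishes identically or is covered by (12). Hence $\mathsf{wt}(T^*)-\mathsf{wt}(\widehat T)$ is a sum of at most $2n$ such terms $\Delta$, and
$$0\ge\omega(T^*)-\omega(\widehat T)\ge c_1\sum\min\{\Delta,1/2\}-4n\beta^2 .$$
For small $c$, this gives $\sum\min\{\Delta,1/2\}\le\varepsilon/2<1/2$. So every $\Delta$ is below $1/2$, and $\sum\Delta\le\varepsilon$. By Fact 2.2, $\widehat T$ is $\varepsilon$-approximate. ∎

### 5.4 The non-realizable case

*Proof of Theorem 1.7.* **Lower bound.** Use (10) with $b=\sqrt2\sigma$ and $\rho=6\varepsilon/d\le1/2$. Give the learner the variables $F_i(Y_i)$ and $\sqrt{1-b^2}Z+bU_j$. Add $n-2d$ variables of the form $\sqrt{1-b^2}Z+bE$, each with a fresh standard Gaussian $E$.

The $d$ planted pairs have latent correlation $r_1=1-b^2(1-\rho)$. All other pairs have latent correlation $r_0=1-b^2\ge1/2$. Since $1-r_1^2\ge1-r_1\ge\sigma^2$, the distribution lies in $\mathcal G_n(s,\eta,\sigma)$. A planted edge outweighs a non-planted one by
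$$\int_{r_0}^{r_1}\frac{r\,dr}{1-r^2}\ge\frac{\rho r_0}{1+r_0}\ge\frac\rho3=\frac{2\varepsilon}d .$$
Some spanning tree contains all $d$ planted edges, so an $\varepsilon$-approximate tree contains at least $d/2$ of them. Lemma 5.4 gives the bound.

**Upper bound.** We use Kendall's statistic. Fix $i\ne j$ and let $\theta=\arccos r_{ij}$, so that $I_{ij}=-\log\sin\theta$. Let $\hat\theta$ be $\pi$ times the fraction of discordant pairs among $m_0$ samples. It does not depend on the distortions, and $\mathbb E\hat\theta=\theta$ by Fact 2.5(iii). Negating one variable preserves $\sin\theta$ and $\sin\hat\theta$, so we may assume $\sigma\le\theta\le\pi/2$.

Write $Z_i,Z_j=\cos(\theta/2)A\pm\sin(\theta/2)B$, with $A,B$ independent standard Gaussians. Two samples are discordant exactly when $|A-A'|<\tan(\theta/2)|B-B'|$. Given the first sample, this has probability at most $\theta(1+|B|)$.

Expand the variance of $\hat\theta$ over pairs of sample pairs. Disjoint pairs are independent, pairs sharing one sample have covariance $O(\theta^2)$, and a single pair has variance $O(\theta)$. Hence
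$$\mathrm{Var}\,\hat\theta\le C(\theta^2/m_0+\theta/m_0^2).$$
Take $m_0=\lceil C(n^2/\varepsilon^2+n/(\varepsilon\sqrt\sigma))\rceil$. By Chebyshev's inequality, $|\hat\theta-\theta|\le\varepsilon\theta/(8n)$ with probability at least $9/10$. In that case, $-\log\sin\hat\theta$ is within $\varepsilon/(2n)$ of $I_{ij}$.

Taking medians over $O(\log n)$ independent batches achieves this accuracy for all pairs with probability at least $2/3$. A maximum spanning tree of these estimates is then $\varepsilon$-approximate. ∎

## 6 Conclusion

The Gaussian rate $K$ for realizable tree learning extends to smoothly distorted data exactly when $\eta/\sigma=O(K^s)$. Past this threshold, the sample complexity grows as $(K\eta/\sigma)^{1/(s+1)}$, up to the factor $L_s(R)$. For $s\ge2$, CMI testing loses its Gaussian rate earlier than tree learning does.

Three questions remain open for $s\ge2$: the exact logarithmic factor in (1), the complexity of CMI testing past its threshold, and a matching upper bound in the non-realizable case.
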